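# Stochastic Structural Topology Optimization with Random Geometry: Connectivity and the Tails of Compliance

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider trusses in $\mathbb R^d$, $d\ge2$, whose $n$ nodes have independent random positions with bounded densities. Nearly singular geometries can then make the expected compliance infinite. We show that this effect is controlled by the vertex connectivity $k$ of the ground structure, once $k$ exceeds a constant depending only on $d$. For Gaussian errors and maximum degree at most $k^\ell$, the discrete Korn constant has a tail exponent between $c_dk/\ell$ and $2k$, whatever the size and nominal geometry of the truss. For plane trusses with bounded errors that keep the nodes apart, the exponent is at least $c_dk$ with no restriction on the degrees. For bounded errors in any dimension, and arbitrary degrees, the Korn constant is at most quasi-polynomial in $n$ with high probability. These are quantitative forms of the rigidity theorems of Lovász–Yemini and Villányi, with a larger connectivity threshold. When $k/\ell$ is large enough, they give convergent sampling discretizations of the compliance and penalized weight sizing problems with random geometry.

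**Key words** Stochastic programming – manufacturing errors – rigidity – vertex connectivity – smoothed analysis – discretization

## 1 Introduction and notation

Evgrafov and Patriksson (2003) name manufacturing errors among the reasons for a stochastic model of truss design, and they allow the kinematic matrices to be random. Their discretization theorems, however, assume that these matrices are constant (assumption (D3)). The obstacle is mechanical. A truss with random nodes may come arbitrarily close to an infinitesimal mechanism, and lower bounds on the bar volumes then no longer bound the energy. Under Gaussian errors, even the three-bar truss can have infinite expected compliance (Example 3.3). Perturbation expansions in the errors, such as that of Guest and Igusa (2008), do not see this effect. We therefore ask which ground structures have finite expected compliance, and how many moments they have.

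Rigidity theory answers a weaker question, namely when the compliance is finite almost surely. Lovász and Yemini (1982) proved that 6-connected graphs are generically rigid in the plane. Villányi (2025) proved their conjecture that $d(d+1)$-connected graphs are generically rigid in $\mathbb R^d$. Neither result bounds the stiffness. A polynomial small-ball inequality (Carbery and Wright 2001), applied to a maximal minor of the kinematic matrix, gives a tail exponent of order $1/n$. For a finite expected compliance one wants an exponent above 2.

Lower bounds on stiffness eigenvalues are known for specially chosen node positions (Jordán and Tanigawa 2022; Lew et al. 2023; Krivelevich et al. 2023). Peled (2026) uses random positions to study the rigidity of random graphs. Sharp tails of the least singular value are known for matrices with independent entries (Sankar et al. 2006; Rudelson and Vershynin 2009). In a truss, by contrast, all entries are functions of the same $dn$ coordinates, and adding bars adds no randomness. We know of no earlier tail bound for general graphs that improves with connectivity and whose exponent does not deteriorate with $n$.

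We prove such a bound. The proof borrows three ideas. Nodes whose neighbourhoods move rigidly are eliminated, as in Villányi (2025). Affine dependencies and quadrics are used as in Bolker and Roth (1980). A net is combined with a small-ball estimate, as is usual for random matrices. The new step is to describe an approximate mechanism by its values on a small sample of the nodes, and to show that so few parameters cannot fit the positions of many other nodes.

Section 2 states the tail estimate and shows that its order is optimal. Section 3 applies it to the two design problems, and Section 4 lists what remains open. The proof of the estimate is in the appendix.

### 1.1 Random geometry

Let $\Gamma$ be a graph on a set $V$ of $n$ nodes, with maximum degree $\Delta$. It is *$k$-connected* if $n>k$ and the removal of fewer than $k$ nodes leaves it connected. Throughout, the positions $p_v\in\mathbb R^d$ are independent and have densities bounded by some $\beta\ge1$.

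For a displacement $u=(u_v)_{v\in V}$ put
$$e_{vw}(u)=(p_v-p_w)\cdot(u_v-u_w).$$
A *rigid motion* is a map $\rho(x)=Ax+b$ with $A^T=-A$. It satisfies $(x-x')\cdot(\rho(x)-\rho(x'))=0$. For a scalar or vector polynomial, $\|\cdot\|$ denotes the largest modulus of a coefficient. The *Korn constant* of the truss is
$$\mathcal K=\sup\Big\{\min_\rho\max_{v}|u_v-\rho(p_v)|\ :\ |e_{vw}(u)|\le1\text{ on all edges of }\Gamma\Big\}.$$
Given a set $V_0$ of supported nodes, $\mathcal K_0$ is the supremum of $\max_v|u_v|$ over those of the same displacements that vanish on $V_0$. The *tail exponent* is
$$\kappa=\liminf_{T\to\infty}\frac{-\log \mathrm P(\mathcal K>T)}{\log T}.$$

We call the nodes *separated* if, almost surely, $\|\rho\|\le\beta\max_{w\in U}|\rho(p_w)|$ for every rigid motion $\rho$ and every set $U$ of $d$ nodes. In the plane this holds, with a suitable $\beta$, whenever the nodes range over disjoint compact tolerance regions. In space it holds if no line meets three such regions.

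### 1.2 Mechanical equilibrium

We use the model of Evgrafov and Patriksson (2003). A design $z=(\mathbf x,\mathbf X)$ lists the volumes of the bars and the cables. Its compliance $\mathcal E^*(z,\omega)$ is the minimum of
$$\sum_i\frac{s_i^2}{2Ex_i}+\mathbf g_1^T\lambda+\sum_j\Big(\frac{(L_jS_j)^2}{2E_cX_j}+(\mathbf g_2)_jS_j\Big)$$
subject to
$$\mathsf C_1^T\lambda+\sum_i\mathsf B_i^Ts_i+\sum_jS_j\gamma_j=\mathbf f,\qquad \lambda\ge0,\quad \mathbf S\ge0 .$$
Here $s_i$ is a bar force times the bar length, $S_j$ is a cable force, and $\lambda$ contains the contact forces. Members of zero volume carry no force.

The data are measurable functions of $\omega$: the moduli $E,E_c$, the gaps $\mathbf g_1$, the slacks $\mathbf g_2$, the cable lengths $L_j>0$ and directions $\gamma_j$, the contact matrix with $\mathsf C_1\mathsf C_1^T=\mathsf I$, and the load $\mathbf f$. For a bar $i=vw$ of length $l_i$,
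$$\mathsf B_iu=e_{vw}(u)/l_i^2,\qquad u=0\text{ on }V_0 .$$
The edges of $\Gamma$ are the bars, together with any edges that one wishes to add between supported nodes. The supported nodes have random positions too.

### 1.3 The design problems

Let $Z_\varepsilon$ be a nonempty compact set of designs with all volumes at least $\varepsilon>0$. The compliance problem and the penalized weight problem minimize, over $Z_\varepsilon$,
$$F_1(z)=\mathbb E\,\mathcal E^*(z,\cdot)\qquad\text{and}\qquad F_2(z)=w(z)+\mu\,\mathbb E\,G(z,\cdot).$$
Here $w$ is the weight, $\mu>0$, and
$$G=\sum_i\frac{[|s_i|-\bar\sigma_1x_i]_+^2}{x_i}+\sum_j\frac{[L_jS_j-\bar\sigma_2X_j]_+^2}{X_j}$$
is evaluated at the equilibrium forces, with stress limits $\bar\sigma_1,\bar\sigma_2>0$.

## 2 Tail estimates

Put $\ell_n=\log n/\log k$. Put $\ell=1$ if the nodes are separated, and $\ell=\log\Delta/\log k$ otherwise. For a $k$-connected graph we have $1\le\ell\le\ell_n$.

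**Theorem 2.1** *For each $d\ge2$ there are constants $k_0,C,c>0$ with the following property. Suppose that $\Gamma$ is $k$-connected with $k\ge k_0$, and that the nodes lie in the unit ball. Then, for all $T\ge1$,*
$$\mathrm P\big(\mathcal K>(\beta n)^{C\ell_n}\,T\big)\le T^{-ck/\ell}.\tag{2.1}$$
*The same bound holds for $\mathcal K_0$ if $|V_0|\ge k$.*

The proof is in the appendix. The choice $T=n^{\ell_n/c}$ shows that, whatever the degrees, $\mathcal K\le(\beta n)^{O(\log n/\log k)}$ with probability at least $1-n^{-k}$.

The next result limits the exponent from above.

**Proposition 2.2** *Suppose that all densities are bounded below by a positive constant on a common ball.*

*(i) If some node has degree $\delta\ge d$, then $\kappa\le\delta-d+1$.*

*(ii) If the removal of some $j\ge d$ nodes disconnects $\Gamma$, then $\kappa\le2(j-d+1)$.*

*Proof* Below, $t$ is small, and $c'>0$ and the implied constants do not depend on $t$.

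(i) Let $v$ have neighbours $w_1,\dots,w_\delta$. Take a configuration of distinct points in the ball in which these $\delta+1$ nodes lie in a hyperplane, any $d$ of them being affinely independent. With probability at least $c't^{\delta-d+1}$, the geometry is in a fixed small neighbourhood of this configuration, and $w_d,\dots,w_\delta$ are within $t$ of the hyperplane through $v,w_1,\dots,w_{d-1}$.

Let $u_v$ be a unit normal to that hyperplane, and let $u=0$ elsewhere. Then $|e(u)|\le t$ on all edges. A rigid motion is determined by its values at $w_1,\dots,w_d$, so $u$ has distance at least $c'$ from the rigid motions. Hence $\mathcal K\ge c'/t$.

(ii) Let $V_1$ be a component left by the cut, let $v_1\in V_1$, and let $v_2$ lie in another component. Take a configuration in which the cut lies in a flat of dimension $d-2$, spanned by its first $d-1$ nodes. Place all other nodes off this flat, so that the flat, $v_1$ and $v_2$ span $\mathbb R^d$. With probability at least $c't^{2(j-d+1)}$, the geometry is near this configuration and the whole cut is within $t$ of the flat through its first $d-1$ nodes.

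Let $\rho$ be a unit rotation about that flat. Put $u_v=\rho(p_v)$ on $V_1$, and $u=0$ elsewhere. Only edges $vw$ from $V_1$ to the cut are strained, and there $e_{vw}(u)=(p_v-p_w)\cdot\rho(p_w)=O(t)$. On the other hand, $|e_{v_1v_2}(u)|\ge c'$, so $u$ stays a fixed distance away from the rigid motions. Again $\mathcal K\ge c'/t$. ∎

Part (i) uses positivity of the densities only near one configuration, and this is compatible with separated nodes. Thus $k$-regular $k$-connected graphs show that the order $k$ in (2.1) is also optimal in the separated case.

**Corollary 2.3** *Let $\Gamma$ be $k$-connected with $k\ge k_0$, and take $\ell=\log\Delta/\log k$. Suppose that the positions have finite moments of all orders. Then, with $c_1=c/2$,*
$$\kappa\ge c_1k/\ell,$$
*and the same holds for the tail exponent of $\mathcal K_0$ if $|V_0|\ge k$. If the positions are nondegenerate Gaussian vectors and $k$ is the exact connectivity, then*
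$$c_1k/\ell\le\kappa\le2(k-d+1).$$

*Proof* Condition on $\max_v|p_v|\le b$, which preserves independence. For large $b$, the points $p_v/b$ have densities at most $2\beta b^d$, and $\mathcal K(p)\le\mathcal K(p/b)$. Take $b=T^{1/(dC\ell_n)}$ in (2.1). This gives
$$\mathrm P\big(\mathcal K>(2\beta n)^{C\ell_n}T^2\big)\le T^{-ck/\ell}+\mathrm P\big(\max_v|p_v|>b\big).$$
The last term decays faster than any power of $T$. The argument for $\mathcal K_0$ is the same. The upper bound is Proposition 2.2(ii), or part (i) if $\Gamma$ is complete. ∎

**Example 2.4** Take a cubic grid with more than $r$ nodes along each side, and join the nodes at $\ell_\infty$-distance at most $r$. Cubes of side $r$ are cliques, and neighbouring cubes share $r(r+1)^{d-1}$ nodes. Hence $k\ge r^d$ and $\Delta\le(2r+1)^d$. Under Gaussian errors, $\kappa$ is therefore of order $r^d$ for large $r$, uniformly in the size of the grid. Cliques are not needed, however. The exponent is of order $k$ for every $k$-regular $k$-connected graph with $k\ge k_0$, including those without short cycles.

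## 3 Discretization

We assume in this section that $E$ and $E_c$ lie between two positive constants, that $\mathbf g_1,\mathbf g_2\ge0$, and that $\mathbf f$ has finite moments of all orders.

**Theorem 3.1** *(i) Suppose that the hypotheses of the first part of Corollary 2.3 hold and that $|V_0|\ge k$. Then $Y=\sup_{z\in Z_\varepsilon}\mathcal E^*(z,\cdot)$ satisfies $\mathbb E\,Y^a<\infty$ whenever $0<2a<c_1k/\ell$. The load may depend on the geometry.*

*(ii) Suppose instead that there are no cables or obstacles and that the densities are as in Proposition 2.2. Let $\mathbf f$ be independent of the geometry, with $\mathrm P(\mathbf f\cdot u\ne0)>0$ for every nonzero $u$ vanishing on $V_0$. Consider any design, zero volumes being allowed. If its bars join a nonempty set of unsupported nodes to exactly $j\ge d$ other nodes, then $\mathbb E(\mathcal E^*)^a=\infty$ for $a\ge j-d+1$. If an unsupported node has exactly $\delta\ge d$ bars, the same holds for $a\ge(\delta-d+1)/2$.*

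*Proof* (i) For $u$ vanishing on $V_0$ we have $|\mathbf f\cdot u|\le\mathcal K_0\|\mathbf f\|_1\max_i|e_i(u)|$, where $i$ runs over the bars. By the Hahn–Banach theorem, $\mathbf f\cdot u=\sum_iy_ie_i(u)$ for some $y$ with $\|y\|_1\le\mathcal K_0\|\mathbf f\|_1$. The forces $s_i=y_il_i^2$, $\mathbf S=0$, $\lambda=0$ are feasible. Hence
$$Y\le\frac{\mathcal K_0^2\,\|\mathbf f\|_1^2\,\max_il_i^4}{2E\varepsilon}.$$
Corollary 2.3 and Hölder's inequality give the claim.

(ii) Use the displacements from the proof of Proposition 2.2, supported on the given set or node. They satisfy $|u|\ge c'$, and $\mathsf B_iu=O(t)$ on all present bars, because the strained bars have lengths bounded below. By the Cauchy–Schwarz inequality,
$$(\mathbf f\cdot u)^2\le2E\,\mathcal E^*\sum_ix_i(\mathsf B_iu)^2$$
whenever $\mathcal E^*$ is finite. By compactness, $\mathbb E|\mathbf f\cdot u|^{2a}$ is bounded away from zero over unit vectors $u$. Thus, for all small $t$, we have $\mathbb E[(\mathcal E^*)^a\mid p]\ge c't^{-2a}$ on an event of probability at least $c't^{2(j-d+1)}$, respectively $c't^{\delta-d+1}$. For the stated values of $a$, this tail is not integrable. ∎

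The quadratures of Evgrafov and Patriksson (2003) allow an arbitrary point in each cell of a partition. With random geometry such a point may be singular, so we sample instead. Let $F_1^N$ and $F_2^N$ be the objectives with the expectation replaced by the mean over $N$ independent samples.

**Theorem 3.2** *Suppose that the hypotheses of Theorem 3.1(i) hold and that $c_1k/\ell>2$. Then, almost surely, $F_i^N\to F_i$ uniformly on $Z_\varepsilon$ for $i=1,2$. The optimal values converge, and every limit point of optimal designs is optimal. If $c_1k/\ell>4$, then also*
$$\mathbb E\sup_{Z_\varepsilon}|F_1^N-F_1|=O(N^{-1/2}).$$

*Proof* Almost surely, the equilibrium problem has the same nonempty feasible set for all positive designs. The vector $\lambda$ is an affine function of $(\mathbf s,\mathbf S)$, and the energy is strongly convex in $(\mathbf s,\mathbf S)$. Hence the forces, $\mathcal E^*$ and $G$ are continuous in $z$. Moreover,
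$$0\le\mathcal E^*\le Y,\qquad 0\le G\le2\max(E,E_c)\,Y.$$
Sample means of an integrably dominated function that is continuous in a compact parameter converge uniformly, almost surely, to a continuous limit (Shapiro et al. 2009, Theorem 7.48). This proves the convergence claims.

Comparing the energies term by term gives $\mathcal E^*(z')\le(1+\|z-z'\|_\infty/\varepsilon)\,\mathcal E^*(z)$. So $\mathcal E^*$ is Lipschitz in $z$ with constant $Y/\varepsilon$. A class with a bounded finite-dimensional parameter and with square integrable envelope and Lipschitz constant has expected uniform error $O(N^{-1/2})$ (van der Vaart 1998, Example 19.7 and Corollary 19.35). ∎

**Example 3.3** (Three-bar truss) Join one free node in the plane to three supports. Give all nodes Gaussian errors, and apply an independent unit load with uniformly distributed direction. Theorem 3.1(ii), with $\delta=3$, shows that every design has infinite expected compliance, however small the variance of the errors.

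## 4 Concluding remarks and further research

Under Gaussian errors, the tail exponent is proportional to the vertex connectivity, provided that the connectivity is large and the degrees are bounded by a fixed power of it. In the setting of Theorem 3.1(ii), a finite moment of the compliance also forces redundancy on the design itself.

Three questions are left open. We have not removed the factor $\ell$ for nodes that are not separated. We do not know whether the prefactor in (2.1) can be made polynomial in $n$ for fixed $k$. Finally, our $k_0$ is far above $d(d+1)$, and the least connectivity that guarantees a finite expected compliance is unknown even in the plane.

## A The proof of the tail estimate

The nodes lie in the unit ball, and $k$ is large in terms of $d$. The letter $C$ denotes constants that depend only on $d$ and may change from line to line.

### A.1 Auxiliary result

We use one external fact, a special case of Carbery and Wright (2001). If $\varphi$ is a polynomial of degree at most 2 in at most $2d$ variables and $\|\varphi\|=1$, then the set of points with all coordinates in $[-1,1]$ at which $|\varphi|\le\eta$ has volume at most $C\eta^{1/2}$.

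**Lemma A.1** *Let $I_1,\dots,I_M$ be disjoint sets of one or two nodes. For each $j$, let $y\mapsto\varphi_j^y$ be a deterministic linear map from $\mathbb R^r$ to the polynomials of degree at most 2 in the positions of the nodes of $I_j$. Let $M\ge4r$ and $K\ge1$. The probability that some $y$ satisfies*
$$|\varphi_j^y(p_{I_j})|<\|\varphi_j^y\|/K\qquad\text{for all }j\tag{A.1}$$
*is at most $(C\beta^2nK^{-1/4})^M$.*

*Proof* Let $K'=\lceil K\rceil$. Consider the linear forms $K'a(y)-i\,a'(y)$, where $a,a'$ are coefficients of the same $\varphi_j^y$ and $i$ is an integer with $|i|\le K'$. There are at most $CMK$ of them. Any $H$ linear forms on $\mathbb R^r$ have at most $\sum_{i\le r}2^i\binom Hi\le(2H+1)^r$ sign patterns. So $\mathbb R^r$ splits into at most $(CMK)^r$ sign classes.

Within a class, the same coefficient of $\varphi_j^y$ has the largest modulus, and its sign is fixed. If it is nonzero, the ratio of any other coefficient to it varies by at most $1/K'$.

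Now (A.1) forces every $\varphi_j^y$ to be nonzero. Fix a representative of each class in which this is so, and let $\psi_j$ be its polynomials, normalized to norm 1. If some $y$ in the class satisfies (A.1), then $|\psi_j(p_{I_j})|\le C/K$ for all $j$. By independence, this has probability at most $(C\beta^2K^{-1/2})^M$. Sum over the classes, and use $r\le M/4$ and $M\le n$. ∎

### A.2 Regular geometries

Put $q=2(d+1)(d+2)$, which is four times the number of coefficients of a quadratic polynomial on $\mathbb R^d$. A set $U$ of $q$ nodes is *$K$-degenerate* if some polynomial $\varphi$ of degree at most 2 satisfies $|\varphi(p_w)|<\|\varphi\|/K$ for all $w\in U$. Otherwise,
$$\|\varphi\|\le K\max_{w\in U}|\varphi(p_w)|\quad\text{for every }\varphi\text{ of degree at most }2.\tag{A.2}$$

Let $R\subset V$ be a *reference set*, and let $y=(y_w)_{w\in R}$ with $y_w\in\mathbb R^d$. For a $q$-set $U\subset R$, let $\rho_U$ be the rigid motion that fits $y$ on $U$ in the least squares sense. If there are several, take the one whose coefficient vector has least Euclidean norm, so that $\rho_U$ is linear in $y$. Let $\Pi^U$ be the orthogonal projector of $\mathbb R^U$ onto the space of affine dependencies
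$$\Big\{\xi:\ \sum_w\xi_w=0,\ \sum_w\xi_wp_w=0\Big\}.$$
Then $(\Pi^Uy)_w=y_w-\alpha(p_w)$ on $U$, for some affine map $\alpha$.

A *test* is one of the following polynomials, with $q$-sets $U,U'\subset R$. It is *placed* at one node outside $R$, or at two distinct such nodes in the case (T2).

- **(T1)** $\varphi(x)=\sum_{w\in U}\Pi^U_{w_0w}\,(x-p_w)\cdot y_w$, where $w_0\in U$. Its gradient is $(\Pi^Uy)_{w_0}$.
- **(T2)** $\varphi(x,x')=(x-x')\cdot(\rho_U(x)-\rho_{U'}(x'))$. It equals $(x-x')\cdot(\rho_U-\rho_{U'})(x)$, so $\|\varphi\|\ge\|\rho_U-\rho_{U'}\|$.
- **(T3)** $\varphi(x)=(x-p_w)\cdot(\rho_U(x)-y_w)$, where $w\in R$. It equals $(x-p_w)\cdot(\rho_U(p_w)-y_w)$, so its gradient is $\rho_U(p_w)-y_w$.

Each test is linear in $y$, and its coefficients involve only the positions of nodes in $R$. A test *fails* if its value at the nodes where it is placed has modulus less than $\|\varphi\|/K$.

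**Definition A.2** *The geometry is $(h,K)$-regular if both of the following hold.*

*(a) Every family of disjoint $K$-degenerate sets covers fewer than $h$ nodes.*

*(b) For every $R$ and every $y$, every family of failing tests placed at disjoint sets of nodes has fewer than $\max(4d|R|,h)$ members.*

**Lemma A.3** *There is $C_0=C_0(d)$ such that, for $h\ge1$ and $K\ge(\beta n)^{C_0}$, the geometry is $(h,K)$-regular with probability at least $1-K^{-h/8}$.*

*Proof* A violation of (a) that covers $M\ge h$ nodes is an instance of (A.1). The parameters are the coefficients of the $M/q$ polynomials, so $r=M/4$.

A violation of (b) with $M$ tests is an instance of (A.1) after conditioning on the positions in $R$. Here $M\ge h$ and $r=d|R|\le M/4$.

In both cases there are at most $n^{CM}$ choices of the sets and tests involved. By Lemma A.1, the probability of a violation is at most
$$\sum_{M\ge h}\big(\beta^2n^CK^{-1/4}\big)^M\le\sum_{M\ge h}\big(K^{-1/8}/2\big)^M\le K^{-h/8}.\qquad∎$$

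Regularity is uniform in $R$, in $y$ and in the tests. These may therefore be chosen after the geometry and the displacement are known.

### A.3 Merging of rigid parts

Fix a geometry and a displacement $u$ with $|e_{vw}(u)|\le1$ on all edges. Consider a partition of the edges of $\Gamma$ into classes. The nodes of a class are the ends of its edges. A *joint* is a node that belongs to at least two classes.

We call the partition a *$\tau$-partition* if each class is either a single edge or a *block*. A block is a class that has a node which is not a joint, and on whose nodes $u$ is within $\tau$ of one rigid motion. The partition is *complete* if some block contains all nodes.

In an incomplete partition, the joints of a block separate its other nodes from the nodes outside it. By $k$-connectivity,
$$\text{every block of an incomplete partition has at least }k\text{ joints.}\tag{A.3}$$
If there are no blocks, all nodes are joints. So an incomplete partition always has at least $k$ joints.

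**Proposition A.4** *There is $C_1=C_1(d)\ge1$ with the following property. Let the geometry be $(h,K)$-regular and $(k/4,K_*)$-regular, where $K\ge\beta$ and $K_*\ge1$. Let $\tau\ge K_*^2$. If there is an incomplete $\tau$-partition with at most $J$ joints, then there is a $CnK^3\tau$-partition with at most*
$$C_1\big(J/\sqrt k+h+\sigma\big)$$
*joints. Here $\sigma=0$ if $h\le k/2$ or the nodes are separated, and $\sigma=\Delta h$ otherwise.*

*Proof* Let $W$ be the set of joints. Call two joints *linked* if they belong to a common class. Linked joints satisfy
$$|e_{vw}(u)|\le4\tau.\tag{A.4}$$
We construct exceptional sets $W_1\subset W_2\subset W_3\subset W_4\subset W$, and then merge the classes at all other joints.

*Step 1: degenerate nodes.* Let $D_*$ be the union of a maximal family of disjoint $K_*$-degenerate sets. Then $|D_*|<k/4$, and no $q$-set disjoint from $D_*$ is $K_*$-degenerate.

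Define $D$ in the same way with $K$, so that $|D|<h$. If the nodes are separated, take $D=\emptyset$ instead. In both cases, every rigid motion satisfies
$$\|\rho\|\le K\max_{w\in U}|\rho(p_w)|\quad\text{for each }q\text{-set }U\text{ disjoint from }D.\tag{A.5}$$

Call a block *poor* if it has fewer than $k/2$ joints outside $D$. By (A.3), it then has more than $k/2$ joints in $D$. So there are no poor blocks if $h\le k/2$ or $D=\emptyset$. In general, a node belongs to at most $\Delta$ classes, so there are at most $2\Delta|D|/k$ poor blocks. Together they have at most $(\Delta+1)|D|$ joints. In every case, at most $2\sigma$ joints belong to poor blocks.

*Step 2: the reference set.* To each joint $v$ that belongs to no poor block, assign a set $N_v\subset W$ with $|N_v|\ge k/2$, as follows.

- If $v$ belongs to a block, choose one such block, and let $N_v$ cons of its joints outside $D$.
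- Otherwise, each edge at $v$ is a class by itself, so all neighbours of $v$ in $\Gamma$ are joints. Let $N_v$ consist of the neighbours outside $D_*$.

Put each joint into $R$ independently with probability $k^{-1/2}$. The mean of $|N_v\cap R|$ is at least $\sqrt k/2\ge2q$. Chebyshev's inequality then shows that $|N_v\cap R|<q$ with probability at most $8/\sqrt k$.

Let $W_1$ consist of $R$, the joints of poor blocks, and the joints with $|N_v\cap R|<q$. Taking expectations, we can fix $R$ so that
$$|W_1|\le9J/\sqrt k+2\sigma.$$
For $v\in W\setminus W_1$, choose a $q$-set $U_v\subset N_v\cap R$ and put $\rho_v=\rho_{U_v}$. Here, and in all tests below, $y$ is the restriction of $u$ to the reference set.

*Step 3: local motions.* Form $W_2$ by adding to $W_1$ the joints $v$ at which some test (T1) with $U=U_v$ fails. By regularity, at most $4d|R|+h$ joints are added. We claim that
$$|u_v-\rho_v(p_v)|\le CK\tau\qquad\text{for }v\in W\setminus W_2.\tag{A.6}$$

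Suppose first that $N_v$ comes from a block, and let $\rho$ be the motion of that block. It fits $u$ within $\tau$ on $U_v$, so the least squares fit satisfies $|\rho_v-\rho|\le C\tau$ there. Then (A.5) gives $\|\rho_v-\rho\|\le CK\tau$. Since $v$ belongs to the block, (A.6) follows.

Suppose next that $U_v$ consists of neighbours of $v$ in $\Gamma$. The rows of $\Pi=\Pi^{U_v}$ are affine dependencies, so each test (T1) has the value
$$\varphi(p_v)=-\sum_{w\in U_v}\Pi_{w_0w}\,e_{vw}(u),$$
of modulus at most $q$. These tests do not fail, so their gradients are at most $CK$. Hence some affine map $\alpha$ satisfies $|u_w-\alpha(p_w)|\le CK$ on $U_v$.

Write $\alpha(x)=u_v+b+A(x-p_v)$. The polynomial
$$\psi(x)=(x-p_v)\cdot(\alpha(x)-u_v)=b\cdot(x-p_v)+(x-p_v)^TA(x-p_v)$$
satisfies $|\psi(p_w)|\le|e_{vw}(u)|+CK\le CK$ on $U_v$. Since $U_v$ avoids $D_*$, inequality (A.2) gives $\|\psi\|\le CKK_*$. Therefore $|b|+|A+A^T|\le CKK_*$.

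It follows that the rigid motion
$$\rho(x)=u_v+\tfrac12(A-A^T)(x-p_v)$$
fits $u$ within $CKK_*$ on $U_v$. So does $\rho_v$, and a second use of (A.2) gives $\|\rho_v-\rho\|\le CKK_*^2\le CK\tau$. As $\rho(p_v)=u_v$, this proves (A.6).

*Step 4: agreement of the motions.* At each linked pair $v,w\in W\setminus W_2$, place the test (T2) with $U=U_v$ and $U'=U_w$. By (A.4) and (A.6), its value has modulus at most $CK\tau$.

Choose a maximal family of disjoint pairs whose tests fail, and add their nodes to $W_2$ to form $W_3$. This adds at most $2(4d|R|+h)$ joints. By maximality, no pair outside $W_3$ fails. Hence
$$\|\rho_v-\rho_w\|\le CK^2\tau\qquad\text{for linked }v,w\in W\setminus W_3.\tag{A.7}$$

*Step 5: exceptional neighbours.* Now use $W_3\supset R$ as the reference set. For $v\in W\setminus W_3$ and each $w\in W_3$ linked to $v$, place at $v$ the test (T3) with this $w$ and with $U=U_v$. Again its value has modulus at most $CK\tau$.

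Form $W_4$ by adding to $W_3$ the joints at which one of these tests fails. There are at most $4d|W_3|+h$ of them. For $v\in W\setminus W_4$ we obtain
$$|u_w-\rho_v(p_w)|\le CK^2\tau\qquad\text{for }w=v\text{ and all }w\text{ linked to }v.\tag{A.8}$$
Indeed, for $w\in W_3$ this follows from (T3), and for $w\notin W_3$ it follows from (A.6) and (A.7). The counts in Steps 2–5 give
$$|W_4|\le C_1\big(J/\sqrt k+h+\sigma\big).$$

*Step 6: merging.* Let $v\in W\setminus W_4$. We check that $\rho_v$ fits $u$ within $CK^3\tau$ on every class at $v$. For a single edge, both ends are joints and (A.8) applies. A block at $v$ is not poor, so it has $q$ joints outside $D$. By (A.8), its motion agrees with $\rho_v$ within $CK^2\tau$ at those joints. By (A.5), the two motions differ by at most $CK^3\tau$ in norm, as required.

Now merge all classes at $v$, simultaneously for every $v\in W\setminus W_4$. Each new class is the union of the old classes at a subset of $W\setminus W_4$ that is connected by links. By (A.7), the motions $\rho_v$ on this subset differ by at most $CnK^2\tau$. Hence any one of them fits $u$ within $CnK^3\tau$ on the whole new class.

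The nodes of $W\setminus W_4$ are no longer joints, so each new class is a block. Merging creates no joints, so all remaining joints lie in $W_4$. ∎

### A.4 Completion of the proof

*Proof (of Theorem 2.1)* We apply Proposition A.4 repeatedly. A round with many joints can tolerate many exceptions, and so needs only a small value of $K$. This is what keeps the exponent independent of $n$.

Put $\theta=1/(4C_1)$, and take $k_0$ so large that $k^{1/4}\ge4C_1$ and $\sqrt k\ge4q$. Define
$$J_i=nk^{-i/4},\qquad h_i=\max\big(\theta k,\ J_i\,k^{-\ell-1/2}\big).$$
Let $I$ be the least index with $J_I<k$. Then $I\le4\ell_n$.

At most $4\ell+3$ of the indices $i<I$ satisfy $J_i\le k^{\ell+3/2}$, and for these $k/h_i\le1/\theta$. For the other indices, $k/h_i\le k^{\ell+3/2}/J_i<1$, and these bounds form a geometric sequence with sum at most 2. Therefore
$$\sum_{i<I}k/h_i\le C\ell.\tag{A.9}$$

Let $Q=(\beta n)^{C_0}$, with $C_0\ge1$ enlarged so that $Q^{1/8}\ge5n\ge I+1$. Given $\Theta\ge1$, put
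$$K_i=Q\,\Theta^{k/h_i},\qquad K_*=Q\,\Theta^4 .$$
By Lemma A.3, the geometry is $(k/4,K_*)$-regular, and $(h_i,K_i)$-regular for all $i<I$, outside an event of probability at most
$$(I+1)\,Q^{-1/8}\,\Theta^{-k/8}\le\Theta^{-k/8}.$$
Fix such a geometry and any $u$ with $|e_{vw}(u)|\le1$ on the edges.

The partition into single edges is a $\tau_0$-partition with $\tau_0=K_*^2$, and it has $J_0=n$ joints. Suppose that we have an incomplete $\tau_i$-partition with at most $J_i$ joints. Then $J_i\ge k$, so $i<I$. Proposition A.4 gives a $\tau_{i+1}$-partition, where $\tau_{i+1}=CnK_i^3\tau_i$.

We bound its number $J'$ of joints. If $h_i=\theta k$, then $\sigma=0$. Otherwise $h_i+\sigma\le2J_i/\sqrt k$, because either $\Delta=k^\ell$ or the nodes are separated. In both cases,
$$J'\le3C_1J_i/\sqrt k+k/4 .$$
If the new partition is incomplete, then $J'\ge k$, and hence
$$J'\le4C_1J_i/\sqrt k\le J_{i+1}.$$

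We therefore reach a complete partition after at most $I$ rounds. By (A.9), some rigid motion $\rho$ satisfies
$$\max_v|u_v-\rho(p_v)|\le\tau_I=K_*^2\prod_{i<I}\big(CnK_i^3\big)\le(\beta n)^{C\ell_n}\,\Theta^{C\ell}.$$
Since $u$ was arbitrary, this bounds $\mathcal K$.

If $u$ also vanishes on $V_0$ and $|V_0|\ge k$, choose a $q$-set in $V_0\setminus D_*$. Then (A.2) gives $\|\rho\|\le K_*\tau_I$. So $\mathcal K_0\le CK_*\tau_I$, which is a bound of the same form.

Finally, set $\Theta=T^{1/(C\ell)}$. The exceptional probability becomes $T^{-k/(8C\ell)}$, and (2.1) follows. ∎
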